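# Universal Learners for Realizable Regression: Cumulative Loss and Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

We study realizable regression with the absolute loss in the universal model. Here a guarantee must hold for every data sequence or distribution, but its constants may depend on that sequence or distribution. The model is well understood for classification and for the cut-off loss. For the absolute loss, no general characterization was known.

We prove that a class has an online learner with finite cumulative loss on every realizable sequence if and only if it shatters no infinite scaled Littlestone tree whose gaps have a divergent sum on every branch. The result extends to any prescribed growth of the loss and, for measurable classes, to sequences labeled by a single hypothesis. For measurable classes, the same trees decide whether the learning curve can be made summable under every realizable distribution.

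On countable domains, we also characterize learnability at each rate $R$, and at rate $o(1/n)$. For these domains, this answers the question of which universal rates a class admits under the absolute loss, left open by Attias, Hanneke, Kalavasis, Karbasi and Velegkas (COLT '24).

## 1 Introduction

A learner usually faces one source of data, and we want to know how its error behaves as that source supplies more examples. Minimax theory answers a different question, since it lets the source change with the sample size. The **universal** model of Bousquet, Hanneke, Moran, van Handel and Yehudayoff [4] keeps the source fixed.

For binary classification, one object governs both the online and the statistical side of this model. A class with no infinite Littlestone tree can be learned with finitely many mistakes on every sequence, and with exponentially small error under every distribution. Otherwise, neither is possible [4]. In regression, a learner may err in every round and still have finite total loss, so counting mistakes is not enough. This leads to our main question:

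<p align="center"><em>Which structures govern universal learning of real-valued functions?</em></p>

Fix a domain $\mathcal X$ and a nonempty class $\mathcal H\subseteq[0,1]^{\mathcal X}$. A *sample* is a finite sequence of examples $(x,y)\in\mathcal X\times[0,1]$, and a *stream* is an infinite one. A sample is *realizable* if some $h\in\mathcal H$ fits it exactly. A *learner* maps a sample and a point to a prediction in $[0,1]$. We use the **absolute loss**. Learners are deterministic, since replacing a random prediction by its mean cannot increase its expected loss.

**Universal Online Regression.** In round $t$, the learner sees $x_t$, predicts $\hat y_t$, and then sees $y_t$.

**Definition 1** (Universal Online Regression). A stream is *realizable* if each of its prefixes is realizable. It is *strongly realizable* if a single $h\in\mathcal H$ fits all of it. The cumulative loss of a learner on a stream is $L_T=\sum_{t\le T}|\hat y_t-y_t|$.

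**Question 1.** *When is there a learner with $L_\infty<\infty$ on every realizable, or every strongly realizable, stream? More generally, when can it ensure $L_T=O(G(T))$ for a given function $G$?*

**Universal Rates.** In the statistical setting, the learner builds a predictor $\hat h_n$ from $n$ independent examples drawn from a distribution $P$. Its *learning curve* is
$$e_n(P)=\mathbf E\,|\hat h_n(x)-y|,$$
where $(x,y)$ is a further independent example.

**Definition 2** (Universal Rates). A distribution is *realizable* if every finite sample from it is almost surely realizable. A *rate* is a non-increasing function $R:[0,\infty)\to(0,1]$ with $R(t)\ge e^{-t}$.

- $\mathcal H$ is *learnable at rate $R$* if some learner has the following property: for every realizable $P$ there are $C,c>0$ with $e_n(P)\le CR(cn)$ for all $n$.
- $\mathcal H$ is *learnable at rate $o(1/n)$* if some learner has $n\,e_n(P)\to0$ for every realizable $P$.

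Attias et al. [3] showed that infinitely many different rates occur for the absolute loss, and left their characterization open.

**Question 2.** *At which rates is a given class learnable? When can its learning curves be made summable?*

Table 1 lists our answers. Measurability is the standard assumption of [4] and is recalled in Appendix A.

| Guarantee | Only obstruction | Scope |
|---|---|---|
| $L_\infty<\infty$ on realizable streams | shattered divergent tree | every class |
| $L_\infty<\infty$ on strongly realizable streams | strongly shattered divergent tree | measurable classes |
| $L_T=O(G(T))$ in either setting | the corresponding $G$-divergent tree | as above |
| $\sum_n e_n(P)<\infty$ | shattered divergent tree | measurable classes |
| Rate $R$ | shattered $R$-tree | countable $\mathcal X$ |
| Rate $o(1/n)$ | shattered heavy tree | countable $\mathcal X$ |

*Table 1: The landscape of universal realizable regression. Each guarantee is achievable exactly when its obstruction is absent.*

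### 1.1 Related Work

Littlestone [12] characterized uniform mistake bounds. For regression, Attias et al. [2] characterized the best *uniform* bound on the cumulative loss, up to a factor of two. Their online dimension adds up the label gaps along the branches of a tree. A closely related tree dimension appears in [13], and Doron-Arad, Mehalel and Mossel [7] bound the online dimension using covering numbers. Our Lemma 2 adapts the prediction rule and potential inequality of [2]. Finiteness of the online dimension is sufficient for finite loss, but it is not necessary (Example 2).

The universal theory of [4] was extended to multiclass learning in [8, 10]. The closest work to ours is [3], which gives a trichotomy for the cut-off loss at a fixed scale. For the absolute loss, it treats exponential rates, derives the rate $o(1/n)$ from a uniform bound on the sums of gaps, and constructs classes with many intermediate rates. We give conditions that are both necessary and sufficient.

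Lu [14] characterized the binary classes whose mistake bound depends only on the target. He also gave a necessary condition for making finitely many mistakes on every strongly realizable stream. Corollary 1 gives an exact condition for measurable classes. Tsir Cohen, Hanneke and Kontorovich [6] characterize consistency for unbounded metric losses using trees whose individual gaps tend to infinity. Such trees do not exist when the labels are bounded.

Several of our tools are standard. Ordinal ranks, their measurability analysis, and hard distributions supported on a branch follow [4]. Transfinite derivatives and the unfolding of analytic sets come from descriptive set theory [11]. Leave-one-out prediction is due to [9], and its extension to infinite sets of labelings by compactness appears in [1, 2].

## 2 Universal Online Learnability for Realizable Regression

We begin with the trees of [2], and allow their leaves to lie at different depths.

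**Definition 3** (Scaled Littlestone Tree). A *scaled tree* is a rooted tree in which each internal node carries a point $x$ and has two outgoing edges, labeled $y^0,y^1\in[0,1]$. The *gap* of the node is $|y^0-y^1|$, which may be zero. A path from the root spells a sample, and an infinite branch spells a stream.

The tree is *shattered* if all these samples are realizable. A tree without leaves is *strongly shattered* if all its streams are strongly realizable.

**Definition 4** (Divergent Tree). Let $G:\{0,1,\dots\}\to[1,\infty)$. A scaled tree without leaves is *$G$-divergent* if the gaps $\gamma_1,\gamma_2,\dots$ on every branch satisfy
$$\sup_T\frac{\gamma_1+\dots+\gamma_T}{G(T)}=\infty.$$
It is *divergent* if this holds for $G\equiv1$.

Trees with a fixed gap, which suffice for the cut-off loss, cannot replace this notion.

**Example 1** (Boxes). Let $\mathcal X=\mathbb N$ and $\mathcal H=\prod_i[0,a_i]$, where $a_i\in(0,1]$ decreases to zero. On a branch of a shattered tree, each point has a positive gap at most once. So the gaps sum to at most $\sum_i a_i$, and querying $1,2,\dots$ in order attains this sum.

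Thus $a_i=1/i$ gives a shattered divergent tree and $a_i=1/i^2$ does not. Yet both classes shatter a leafless tree with positive gaps, and neither shatters one whose gaps are bounded away from zero.

**Informal Theorem 1** (see Theorem 1). *Some learner has $L_T=O(G(T))$ on every realizable stream if and only if $\mathcal H$ shatters no $G$-divergent tree. For measurable classes, the same holds with "strongly" added on both sides.*

**Proof Sketch.** Take $G\equiv1$. An adversary who follows a divergent tree forces half of each gap as loss.

For the converse, start with the set of all realizable histories. Delete every history from which the online dimension is finite, where the dimension counts only trees that stay inside the current set. Repeat this transfinitely. If some histories survive, we can graft finite trees onto one another forever and obtain a divergent tree.

Otherwise, each history has an ordinal *rank*, the stage at which it is deleted, and a finite dimension at that stage. We predict so that either the rank drops or this dimension pays for the loss. The rank drops only finitely often, so the total loss is finite.

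For strongly realizable streams, we attach to each history a finite piece of a witness for the whole stream. One such piece suffices to predict well from some round onward. There are countably many pieces, so exponential weights can compete with all of them.

## 3 Universal Rates for Realizable Regression

### 3.1 Divergent Trees and Summable Learning Curves

Our next result shows that finite total loss is no easier to achieve on i.i.d. data than on adversarial data.

**Informal Theorem 2** (see Theorem 2). *A measurable class has a learner with $\sum_n e_n(P)<\infty$ for every realizable $P$ if and only if it shatters no divergent tree.*

**Proof Sketch.** For the lower bound, we place mass $2^{-k}$ on the $k$-th example of a suitable branch. Sample sizes of order $2^k$ then contribute a constant fraction of the $k$-th gap.

For the upper bound, finite loss on each stream is not enough, because we need a finite expectation. We use the fact that adding examples, in any order, cannot increase the rank. A batch of some fixed size has positive probability of reaching the least rank that is possible under $P$. The time needed to reach that rank therefore has an exponential tail.

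### 3.2 One-Inclusion Trees and General Rates

To describe all rates, we let each node carry a finite leave-one-out problem. For $y\in[0,1]^d$, let $y_{-i}$ denote $y$ without its $i$-th coordinate.

**Definition 5** (Load). A *rule* $\sigma$ assigns a number in $[0,1]$ to each pair $(i,y_{-i})$. For a finite nonempty $V\subseteq[0,1]^d$, put
$$\operatorname{load}(\sigma,y)=\sum_{i=1}^d|\sigma(i,y_{-i})-y_i|,\qquad \Lambda(V)=\min_\sigma\max_{y\in V}\operatorname{load}(\sigma,y).$$

**Definition 6** (One-Inclusion Tree). In a *one-inclusion tree*, every node carries a size $d\ge1$, points $x\in\mathcal X^d$, and a finite nonempty set $V\subseteq[0,1]^d$. It has one outgoing edge for each $y\in V$, labeled by the sample $((x_i,y_i))_{i\le d}$. The root has level 1. The tree is:

- *shattered* if the samples along every finite path from the root are jointly realizable;
- an *$R$-tree* if every node at level $k$ has $\Lambda(V)/d\ge kR(d/k)$;
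- *heavy* if $\Lambda(V)$ is bounded away from zero over all nodes.

**Informal Theorem 3** (see Theorem 3). *On a countable domain, $\mathcal H$ is learnable at rate $R$ if and only if it shatters no $R$-tree. It is learnable at rate $o(1/n)$ if and only if it shatters no heavy tree.*

In particular, the optimal rate in the sense of [4] is $1/n$ exactly when $\mathcal H$ shatters a heavy tree but no $R$-tree for $R(t)=1/(1+t)$.

**Proof Sketch.** We rank samples as before, with loads in place of sums of gaps. The first half of the data reaches the least possible rank, except with exponentially small probability. The labelings that preserve this rank admit a rule of small load, which we apply to the second half.

For the rate $o(1/n)$, there is a separate rank for each load threshold $2^{-j}$, and the learner cannot tell which of them have stopped decreasing. We combine the rules by successive clipping. A wrong guess at threshold $2^{-j}$ then costs only $O(2^{-j})$.

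## 4 Conclusion

Divergent trees are the only obstruction to finite cumulative loss, for both adversarial and i.i.d. data. On countable domains, one-inclusion trees determine all achievable rates.

Theorem 3 has one limitation. Its learners come from a compactness argument and need not be measurable, so on uncountable domains it covers only countably supported distributions. A version for measurable learners and all Borel distributions remains open. So does a characterization of the rates $o(R(n))$ for $R$ slower than $1/n$.

## A Notation and Definitions

We write $uv$ for the concatenation of two samples, $|u|$ for length, and $z_{\le t}$ for a prefix. We write $u\preceq v$ if every example of $u$ occurs in $v$. For a leaf $\lambda$ of a finite scaled tree, $v_\lambda$ is the sample it spells and $\Gamma_\lambda$ is the sum of the gaps above it. A single leaf is also a tree, with empty sample and $\Gamma_\lambda=0$.

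**Peeling.** Let $W_0$ be a set, and let $W\mapsto W'\subseteq W$ be an operation on its subsets. Put $W_{\alpha+1}=W_\alpha'$, and take intersections at limit ordinals. The sequence stabilizes at a set $W_\infty=W_\infty'$. If $W_\infty$ is empty, each $w\in W_0$ has a *rank*: the unique $\alpha$ with $w\in W_\alpha\setminus W_{\alpha+1}$.

**Measurability.** As in [4], $\mathcal H$ is *measurable* if $\mathcal X$ is Polish and $\mathcal H=\{h_\theta:\theta\in\Theta\}$, where $\Theta$ is Polish and $(\theta,x)\mapsto h_\theta(x)$ is Borel. We use the following facts about Polish spaces [11].

- **(F1)** Analytic sets include the Borel sets. They are closed under countable unions, countable intersections, and continuous images and preimages. They are universally measurable, and every nonempty one is a continuous image of $\mathbb N^{\mathbb N}$.
- **(F2)** The rank function of a well-founded analytic relation is bounded by a countable ordinal [11, Theorem 31.1].
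- **(F3)** If $A\subseteq E\times F$ is analytic, a universally measurable function selects a point from each nonempty section $A_e$ [11, Theorem 18.1].

## B Divergent Trees and Online Learnability

We treat both notions of realizability together. Call a set $\mathcal A$ of streams *Souslin* if there is a set $\mathcal U$ such that
$$z\in\mathcal A\iff\exists\,\omega\in\mathbb N^{\mathbb N}\ \ \forall k:\ (\omega_{\le k},z_{\le k})\in\mathcal U.$$
We call such an $\omega$ a *witness* for $z$.

**Theorem 1.** *Let $\mathcal A$ be a Souslin set of streams, and let $G:\{0,1,\dots\}\to[1,\infty)$. Exactly one of the following holds.*

1. *Some learner has $\sup_T L_T/G(T)<\infty$ on every stream in $\mathcal A$.*
2. *There is a $G$-divergent tree all of whose branches spell streams in $\mathcal A$.*

The next lemma shows that this implies Informal Theorem 1.

**Lemma 1** (Realizable Streams Are Souslin). *The realizable streams of any class form a Souslin set. So do the strongly realizable streams of a measurable class.*

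*Proof.* For the first claim, let $\mathcal U$ consist of the pairs whose second entry is realizable.

For the second, the set $\{(\theta,z):h_\theta(x_t)=y_t\text{ for all }t\}$ is Borel. Its projection is therefore the image of a continuous map $\varphi$ on $\mathbb N^{\mathbb N}$. Let $\mathcal U$ consist of all pairs $(\omega_{\le k},\varphi(\omega)_{\le k})$. Then $\omega$ is a witness for $\varphi(\omega)$.

Conversely, suppose that $\omega$ is a witness for $z$. There are sequences $\omega^k\to\omega$ with $\varphi(\omega^k)_{\le k}=z_{\le k}$. Continuity gives $z=\varphi(\omega)$. ∎

### B.1 Proof of the Lower Bound

Suppose that statement 2 holds, and fix a learner. Walk down the tree, always taking the label farther from the prediction. This produces a stream in $\mathcal A$ with $L_T\ge\frac12\sum_{t\le T}\gamma_t$. So statement 1 fails.

### B.2 A Relative Online Dimension

Let $V$ be any set of samples, and let $C\ge0$. Define
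$$\Psi_{V,C}(u)=\sup_{\mathcal T}\ \min_{\lambda\text{ leaf of }\mathcal T}\big[\Gamma_\lambda-C\,G(|uv_\lambda|)\big].$$
The supremum is over finite scaled trees with $uv_\lambda\in V$ for every leaf $\lambda$, and $\sup\emptyset=-\infty$. We drop the subscripts when they are clear.

The single-leaf tree shows that
$$\Psi(u)\ge-C\,G(|u|)\qquad\text{for }u\in V.\tag{1}$$
Suppose that $u(x,y)$ and $u(x,y')$ both lie in $V$. Joining trees for these two samples under a root with point $x$ and labels $y,y'$ gives
$$\Psi(u)\ge|y-y'|+\min\{\Psi(u(x,y)),\ \Psi(u(x,y'))\}.\tag{2}$$
The case $y=y'$ is allowed.

**Algorithm 1** (Prediction Relative to $V$ and $C$). In round $t$, with history $u$ and point $x$:

1. Let $Y=\{y:u(x,y)\in V\}$ and $M=\sup_{y\in Y}\Psi(u(x,y))$.
2. If $M$ is finite, predict some $\hat y\in Y$ with $\Psi(u(x,\hat y))\ge M-2^{-t}$.
3. Otherwise, predict 0.

**Lemma 2** (Loss Inside $V$). *Suppose that $z_{\le t}\in V$ for all $t\ge\tau$, and that $\Psi(z_{\le\tau})<\infty$. If Algorithm 1 is used after round $\tau$, then for all $T\ge\tau$,*
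$$L_T\le\tau+\Psi(z_{\le\tau})+C\,G(T)+1.$$

*Proof.* Let $t>\tau$, and assume inductively that $\Psi(z_{\le t-1})<\infty$. Since $y_t\in Y$, inequality (1) gives $M>-\infty$. Inequality (2) with equal labels gives $M\le\Psi(z_{\le t-1})$. Hence step 2 applies.

Using (2) with the labels $y_t$ and $\hat y_t$, we get
$$|\hat y_t-y_t|\le\Psi(z_{\le t-1})-\Psi(z_{\le t})+2^{-t},$$
and all terms are finite. Sum over $t$ and apply (1) to $z_{\le T}$. ∎

### B.3 Putting it Together

We show that one of the two statements in Theorem 1 holds. Let $W_0$ consist of all pairs $(\omega_{\le k},z_{\le t})$, where $\omega$ is a witness for $z$ and $k,t\ge0$ are arbitrary. For $W\subseteq W_0$ and a finite string $s$, put
$$W^s=\{u:(s',u)\in W\text{ for some }s'\text{ that extends }s\text{ by one symbol}\}.$$
Peel $W_0$ with the operation
$$W'=\{(s,u)\in W:\Psi_{W^s,C}(u)=\infty\text{ for every integer }C\ge1\}.$$

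**Case 1: $W_\infty\neq\emptyset$.** We build a tree in stages. Each leaf will be marked with a pair $(s,u)\in W_\infty$, where $u$ is the sample it spells. To start, choose any $(s_0,u_0)\in W_\infty$. Take the tree with zero gaps in which every leaf spells $u_0$, and mark all its leaves with this pair.

At stage $k\ge1$, consider a leaf marked $(s,u)$. Since $W_\infty'=W_\infty$, there is a finite tree whose leaves satisfy
$$uv_\lambda\in W_\infty^s\qquad\text{and}\qquad\Gamma_\lambda\ge k\,G(|uv_\lambda|).$$
Graft it onto the leaf. Mark each new leaf with a pair $(s',uv_\lambda)\in W_\infty$, where $s'$ extends $s$ by one symbol.

Since $G\ge1$, no grafted tree is a single leaf. The limit therefore has no leaves, and it is $G$-divergent.

Along a branch with stream $z$, the strings in the marks converge to some $\omega\in\mathbb N^{\mathbb N}$. Each pair $(\omega_{\le k},z_{\le k})$ is extended by a mark, and marks belong to $W_0$. Hence this pair lies in $\mathcal U$. So $z\in\mathcal A$, and statement 2 holds.

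**Case 2: $W_\infty=\emptyset$.** Define one expert for each finite string $s$ and each $\tau\ge0$. It predicts 0 during the first $\tau$ rounds, and continues to do so if $(s,z_{\le\tau})\notin W_0$. Otherwise, let $\alpha$ be the rank of this pair and let $V=W_\alpha^s$. By the definition of rank, $\Psi_{V,C}(z_{\le\tau})<\infty$ for some integer $C\ge1$. The expert then runs Algorithm 1 with this $V$ and the least such $C$.

Let $z\in\mathcal A$ have witness $\omega$. Among all pairs $(\omega_{\le k},z_{\le\tau})$, choose one of least rank $\alpha$, and put $s=\omega_{\le k}$. By minimality, $(\omega_{\le k+1},z_{\le t})\in W_\alpha$ for every $t$. Thus every prefix of $z$ lies in $W_\alpha^s$. By Lemma 2, expert $(s,\tau)$ has loss $O(G(T))$ on $z$.

It remains to combine the experts, which we do by exponential weights [5]. There are countably many, so we can give them positive weights $\pi_a$ with sum 1. Let $L_t^a$ be the loss of expert $a$, and put $Q_t=\sum_a\pi_ae^{-L_t^a}$. In round $t$, predict the average of the experts' predictions with weights proportional to $\pi_ae^{-L^a_{t-1}}$.

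Convexity and the bound $e^{-r}\le1-r/2$ on $[0,1]$ give $Q_t\le Q_{t-1}e^{-|\hat y_t-y_t|/2}$. Therefore
$$L_T\le2L_T^a+2\ln(1/\pi_a)\qquad\text{for every }a.$$
Statement 1 follows, and Theorem 1 is proved. ∎

**Corollary 1** (Binary Classes). *A measurable binary class can be learned with finitely many mistakes on every strongly realizable stream if and only if it strongly shatters no infinite Littlestone tree.*

*Proof.* Rounding a prediction at most doubles its loss, so finite loss is equivalent to finitely many mistakes. An infinite Littlestone tree is a leafless scaled tree with all gaps equal to 1, so it is divergent. Conversely, in a divergent tree with binary labels, skip each node of gap zero by passing to its left child. This leaves an infinite Littlestone tree whose streams are subsequences of the original ones. Apply Theorem 1 with $G\equiv1$. ∎

## C Divergent Trees and Summable Learning Curves

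**Theorem 2.** *For a measurable class $\mathcal H$, the following are equivalent.*

1. *$\mathcal H$ shatters no divergent tree.*
2. *Some learner has $L_\infty<\infty$ on every realizable stream.*
3. *Some universally measurable learner has $\sum_ne_n(P)<\infty$ for every realizable $P$.*

*When these hold, $\mathcal H$ is learnable at rate $o(1/n)$.*

Theorem 1 gives the equivalence of the first two statements. We prepare the remaining part in a form that we reuse in Appendix D.

### C.1 Ranks of Samples

A *block* is a finite nonempty family of samples, called its *outcomes*. Let $\mathcal B_1,\mathcal B_2,\dots$ be collections of blocks. In a *$(\mathcal B_k)$-tree*, each node at level $k$ carries a block from $\mathcal B_k$ and has one child for each outcome. The tree is *shattered* if the outcomes along every finite path from the root are jointly realizable.

**Lemma 3** (Ranks). *Suppose that $\mathcal H$ shatters no $(\mathcal B_k)$-tree. Then each realizable sample $u$ can be given an ordinal $\rho(u)$ and a positive integer $\kappa(u)$ such that:*

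- *(a) If $u\preceq u'$, then $\rho(u')\le\rho(u)$. If the two ranks are equal, then $\kappa(u')\le\kappa(u)$.*
- *(b) Every block in $\mathcal B_{\kappa(u)}$ has an outcome $v$ such that $uv$ is not realizable or $\rho(uv)<\rho(u)$.*

*Proof.* Peel the set $W_0$ of realizable samples with the operation
$$W'=\{u\in W:\text{for every }k\text{ there is }B\in\mathcal B_k\text{ with }uv\in W\text{ for all }v\in B\}.$$
Since $u\preceq u'$ implies $uv\preceq u'v$, induction shows that every $W_\alpha$ is closed downward under $\preceq$.

If $W_\infty$ were nonempty, it would contain the empty sample. We could then choose blocks level by level while staying in $W_\infty$, and obtain a shattered $(\mathcal B_k)$-tree. So $W_\infty$ is empty.

Let $\rho(u)$ be the rank of $u$, and let $\kappa(u)$ be the least $k$ for which the defining condition fails in $W_{\rho(u)}$. This gives (b). Downward closure gives (a), because a block that works for $u'$ also works for $u$. ∎

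Let $S_n$ denote the first $n$ examples of an i.i.d. stream from $P$.

**Lemma 4** (Ranks Settle Quickly). *Let $P$ be realizable. Suppose that $P$ has countable support, or that $\rho$ takes countably many values and $\rho,\kappa$ are universally measurable. Then there are an ordinal $\alpha$ and constants $M,C,c>0$ such that, for every $n$, we have $\rho(S_n)\ge\alpha$ almost surely and*
$$\Pr[\rho(S_n)=\alpha\text{ and }\kappa(S_n)\le M]\ge1-Ce^{-cn}.$$

*Proof.* Let $\alpha$ be the least ordinal with $\Pr[\rho(S_m)=\alpha]>0$ for some $m\ge1$. Each $\rho(S_n)$ almost surely lies in a fixed countable set, so $\rho(S_n)\ge\alpha$ almost surely.

Fix such an $m$, and choose $M$ so that $q=\Pr[\rho(S_m)=\alpha,\ \kappa(S_m)\le M]$ is positive. The sample $S_n$ contains $\lfloor n/m\rfloor$ independent batches of size $m$. If one batch has this property, then by Lemma 3(a) so does $S_n$, almost surely. The failure probability is at most $(1-q)^{\lfloor n/m\rfloor}$. ∎

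In particular, once a sample has rank $\alpha$, further examples from $P$ almost surely preserve that rank.

### C.2 Proof of the Lower Bound

Fix a shattered divergent tree and a learner. We choose a branch one edge at a time, and let $P$ give mass $2^{-k}$ to its $k$-th example. Any such $P$ is realizable. The first edge is arbitrary.

Let $k\ge2$, and suppose that the first $k-1$ edges lead to a node with point $x_k$, labels $y^0,y^1$ and gap $\gamma_k$. Put $I_k=\{n:2^{k-2}\le n<2^{k-1}\}$. For $n\in I_k$, let $E_n$ be the event that all $n$ draws have index less than $k$. Then
$$\Pr[E_n]=(1-2^{1-k})^n\ge\tfrac14.$$
The function
$$\phi(y)=\sum_{n\in I_k}\mathbf E\big[\,|\hat h_n(x_k)-y|\,\mathbf 1_{E_n}\big]$$
depends only on the edges already chosen. By the triangle inequality, $\phi(y^0)+\phi(y^1)\ge2^{k-2}\gamma_k/4$. Take the edge whose label has the larger value of $\phi$.

The test example has index $k$ with probability $2^{-k}$. Hence $\sum_{n\in I_k}e_n(P)\ge\gamma_k/32$. Summing over $k$ gives $\sum_ne_n(P)=\infty$.

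### C.3 Proof of the Upper Bound

Assume that $\mathcal H$ shatters no divergent tree. Let $\mathcal B_k$ consist of the finite scaled trees with $\Gamma_\lambda\ge k$ at every leaf, with the samples $v_\lambda$ as outcomes. A shattered $(\mathcal B_k)$-tree would give a shattered divergent tree, so Lemma 3 applies.

Let $W_\alpha$ be the sets from its proof, and write $\Psi_\alpha=\Psi_{W_\alpha,0}$. By Lemma 3(b),
$$\Psi_{\rho(u)}(u)\le\kappa(u).\tag{3}$$
On a realizable history $u$, our learner applies Algorithm 1 with $V=W_{\rho(u)}$ and $C=0$. On other histories it predicts 0.

**Lemma 5** (Measurability). *The rank $\rho$ takes countably many values, and $\rho,\kappa$ are universally measurable. The learner can be chosen to be universally measurable.*

*Proof.* Samples and finite scaled trees form Polish spaces, as countable disjoint unions over lengths and shapes. The set $W_0$ is a projection of a Borel set, so it is analytic. The peeling operation uses countable intersections, an existential quantifier over trees, and finitely many membership conditions for each tree. By (F1) and induction, $W_\alpha$ is analytic for every countable $\alpha$. For the same reason, so are the sets $\{u:\Psi_\alpha(u)>r\}$.

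For finite trees, write $\mathcal T'<\mathcal T$ if $\mathcal T'$ is shattered and is obtained by grafting a member of $\mathcal B_1$ onto every leaf of $\mathcal T$. This relation is analytic. It is well-founded, since an infinite descending chain would give a shattered divergent tree. By (F2), its ranks are countable.

If all leaves of $\mathcal T$ spell samples in $W_\alpha$, then $\mathcal T$ has rank at least $\alpha$ in this relation. This follows by induction on $\alpha$. Limit stages are immediate. If the leaves lie in $W_{\alpha+1}$, grafting gives some $\mathcal T'<\mathcal T$ with leaves in $W_\alpha$.

Applying this to the single-leaf tree shows that the empty sample has countable rank. By Lemma 3(a), its rank bounds all other values of $\rho$. The level sets of $\rho$ and $\kappa$ therefore lie in the $\sigma$-algebra generated by analytic sets.

Finally, fix a round $t$ and a countable $\alpha$. For integers $j\ge0$, the set
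$$A_j=\{(u,x,y):u(x,y)\in W_\alpha,\ \Psi_\alpha(u(x,y))>(j-1)2^{-t}\}$$
is analytic. If $\rho(u)=\alpha$, then by (2) and (3) only finitely many $A_j$ have a nonempty section at $(u,x)$. Use the selector from (F3) for the largest such $j$, and predict 0 if there is none. This implements Algorithm 1 with countably many measurable cases. ∎

Now fix a realizable $P$, and take $\alpha$ and $M$ from Lemma 4. Let $\tau$ be the first time with $\rho(S_\tau)=\alpha$ and $\kappa(S_\tau)\le M$. Then $\mathbf E\tau<\infty$, and almost surely all later histories have rank $\alpha$. Lemma 2 and (3) give
$$\sum_{n\ge0}e_n(P)=\mathbf E L_\infty\le\mathbf E\tau+M+1<\infty.$$

For the last assertion, average the predictors $\hat h_m$ over $n/2\le m\le n$. By convexity, the expected error is at most $\frac2n\sum_{m\ge n/2}e_m(P)=o(1/n)$. This proves Theorem 2. ∎

## D One-Inclusion Trees and Universal Rates

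**Theorem 3.** *Let $\mathcal X$ be countable, let $\mathcal H\subseteq[0,1]^{\mathcal X}$, and let $R$ be a rate.*

1. *$\mathcal H$ is learnable at rate $R$ if and only if it shatters no $R$-tree.*
2. *$\mathcal H$ is learnable at rate $o(1/n)$ if and only if it shatters no heavy tree.*

*Both statements hold on any domain if only countably supported distributions are considered.*

Under a realizable distribution, two draws of the same point almost surely have the same label. On a countable domain, such a distribution therefore has countable support. All expectations in this appendix are thus countable sums, and are defined for every learner.

### D.1 Proof of the Lower Bounds

Fix a shattered one-inclusion tree and a learner. We choose a branch and a distribution $P$ supported on its examples. Such a distribution is realizable. We view a draw from $P$ as choosing a *slot* and returning the example in that slot.

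Take any edge from the root, and put its first example in a slot of mass $3/4$. The remaining mass is $q_1=1/4$.

At step $j\ge1$, descend arbitrarily to a node at some level $k_j\ge j/q_j$. Let this node have size $d_j$, points $x$, and labelings $V_j$. Put
$$m_j=\frac{d_j}{4q_j},\qquad q_{j+1}=\frac1{8m_j}=\frac{q_j}{2d_j}.$$
Then $m_1=d_1$ and $m_{j+1}=2d_{j+1}m_j$. So the $m_j$ are increasing integers with $m_j\ge d_j$.

Create slots $(j,1),\dots,(j,d_j)$, each of mass $(q_j-q_{j+1})/d_j$. This mass lies between $1/(8m_j)$ and $1/(4m_j)$. Slot $(j,i)$ will hold $(x_i,y_i)$, for a labeling $y\in V_j$ that we now choose.

Let $E_i$ be the event that $m_j$ draws avoid slot $(j,i)$ and all slots of later steps. The later slots have total mass $q_{j+1}$, so
$$\Pr[E_i]\ge1-\tfrac14-\tfrac18>\tfrac12.$$
Given $E_i$, the law of the sample depends on $y$ only through $y_{-i}$, and it does not depend on later choices. Hence
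$$\sigma(i,y_{-i})=\mathbf E[\hat h_{m_j}(x_i)\mid E_i]$$
defines a rule. Choose $y\in V_j$ with $\operatorname{load}(\sigma,y)\ge\Lambda(V_j)$, and follow its edge. By Jensen's inequality, the final distribution satisfies
$$e_{m_j}(P)\ge\sum_{i=1}^{d_j}\frac1{8m_j}\cdot\frac12\,|\sigma(i,y_{-i})-y_i|\ge\frac{\Lambda(V_j)}{16m_j}.\tag{4}$$

If the tree is heavy, (4) shows that $n\,e_n(P)$ does not tend to zero. If it is an $R$-tree, then
$$e_{m_j}(P)\ge\frac{q_j\Lambda(V_j)}{4d_j}\ge\frac{q_jk_j}4R(d_j/k_j)\ge\frac j4R(m_j/j).$$
For any $C,c>0$, this exceeds $CR(cm_j)$ once $j$ is large.

### D.2 From Loads to Learners

**Lemma 6** (Compactness). *Let $Y\subseteq[0,1]^d$. If $\Lambda(V)\le\beta$ for every finite nonempty $V\subseteq Y$, then some rule has load at most $\beta$ on every $y\in Y$.*

*Proof.* The rules form a product of copies of $[0,1]$, which is compact. For each $y$, the rules with $\operatorname{load}(\sigma,y)\le\beta$ form a closed set. By assumption, these sets have the finite intersection property. ∎

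**Lemma 7** (Leave-One-Out). *Suppose that a rule $\sigma_x$ is given for every $x\in\mathcal X^d$. Then some learner using $d-1$ examples has expected error at most $\frac1d\mathbf E\operatorname{load}(\sigma_x,y)$, where $((x_i,y_i))_{i\le d}\sim P^d$.*

*Proof.* Insert the test point among the training points at position $i$, and evaluate $\sigma_x(i,y_{-i})$. Predict the average of these values over $i$. For each $i$, the assembled sample has law $P^d$. The claim follows by convexity. ∎

### D.3 Proof of the Upper Bound for Rate $R$

Suppose that $\mathcal H$ shatters no $R$-tree. Apply Lemma 3, with $\mathcal B_k$ consisting of the blocks $(x,V)$ that satisfy $\Lambda(V)\ge kdR(d/k)$.

Given $n$ examples, let $u$ be the first $\lfloor n/2\rfloor$ of them. Put $d=\lceil n/2\rceil+1$ and $k=\kappa(u)$. For $x\in\mathcal X^d$, let $Y_x$ consist of those $y$ for which appending $((x_i,y_i))_{i\le d}$ to $u$ gives a realizable sample of rank $\rho(u)$.

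By Lemma 3(b), every finite nonempty $V\subseteq Y_x$ has $\Lambda(V)<kdR(d/k)$. Lemma 6 gives a rule $\sigma_x$ with load at most $kdR(d/k)$ on all of $Y_x$. Apply Lemma 7 to the remaining $d-1$ examples.

Fix a realizable $P$, and take $\alpha,M,C,c$ from Lemma 4. When $\rho(u)=\alpha$ and $\kappa(u)\le M$, a fresh sample almost surely has $y\in Y_x$. Therefore
$$e_n(P)\le M\,R\!\left(\frac n{2M}\right)+Ce^{-c\lfloor n/2\rfloor}.$$
Since $R(t)\ge e^{-t}$, the class is learnable at rate $R$.

### D.4 Proof of the Upper Bound for Rate $o(1/n)$

Suppose that $\mathcal H$ shatters no heavy tree. For each $j\ge1$, apply Lemma 3 with every $\mathcal B_k$ equal to the collection of blocks with $\Lambda(V)\ge2^{-j}$. Call the resulting rank $\rho_j$.

Given $n\ge3$ examples, put $N=\lfloor n/3\rfloor$ and let $u$ be the first $N$ examples. For a sample $v$ with $uv$ realizable, let $F(v)$ be the largest $j\in\{0,\dots,N\}$ such that
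$$\rho_l(uv)=\rho_l(u)\qquad\text{for all }1\le l\le j.$$
For other $v$, put $F(v)=0$. By Lemma 3(a), $F$ ignores the order of the examples, and it cannot decrease when an example is removed.

**The rule.** Fix $d$ and $x\in\mathcal X^d$. Write $v=((x_i,y_i))_{i\le d}$, and let $v_{-i}$ omit the $i$-th example. By Lemmas 3(b) and 6, for each $1\le j\le N$ there is a rule $\sigma^j$ such that
$$\operatorname{load}(\sigma^j,y)\le2^{-j}\qquad\text{whenever }F(v)\ge j.\tag{5}$$
Put $b_{i,0}=0$. Let $b_{i,j}$ be the point closest to $\sigma^j(i,y_{-i})$ among those within distance $2^{1-j}$ of $b_{i,j-1}$. Define
$$\sigma_x(i,y_{-i})=b_{i,F(v_{-i})}.$$
This value lies in $[0,1]$ and does not depend on $y_i$, so $\sigma_x$ is a rule.

**Its load.** Write $F=F(v)$. We claim that, for $1\le j\le F$,
$$|b_{i,j}-y_i|\le|\sigma^j(i,y_{-i})-y_i|\le2^{-j}.$$
The second inequality follows from (5). For the first, induction shows that $y_i$ lies within $2^{1-j}$ of $b_{i,j-1}$. Projecting onto an interval that contains $y_i$ cannot increase the distance to $y_i$.

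If $F(v_{-i})>F$, the further clipping steps move the prediction by at most $\sum_{j>F}2^{1-j}=2\cdot2^{-F}$. Summing over $i$ and using (5) with $j=F$ when $F\ge1$, we obtain
$$\operatorname{load}(\sigma_x,y)\le2^{-F}+d\,\mathbf 1\{F=0\}+2\cdot2^{-F}\,\big|\{i:F(v_{-i})>F\}\big|.$$

**Averaging over $d$.** Let $F_d$ be the value of $F$ on the first $d$ examples of a fresh i.i.d. stream. By Lemma 7 and exchangeability, the predictor for size $d$ has expected error at most
$$\frac{\mathbf E\,2^{-F_d}}d+\Pr[F_d=0]+2\,\mathbf E\big[2^{-F_d}\,\mathbf 1\{F_{d-1}>F_d\}\big].$$
Our learner averages these predictors over $d=N+1,\dots,2N$, which uses fewer than $3N$ examples in total.

The sequence $F_d$ is non-increasing. Its values just after strict decreases are therefore distinct integers, all at least $F_{2N}$. Hence
$$\sum_{d=N+1}^{2N}2^{-F_d}\,\mathbf 1\{F_{d-1}>F_d\}\le2\cdot2^{-F_{2N}},$$
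and so
$$N\,e_n(P)\le5\,\mathbf E\,2^{-F_{2N}}+N\Pr[F_{2N}=0].$$

Fix $j$. Lemma 4, applied to $\rho_1,\dots,\rho_j$, shows that $\Pr[F_{2N}<j]$ decays exponentially in $N$. Thus $\limsup_n N\,e_n(P)\le5\cdot2^{-j}$. Since $j$ is arbitrary, $e_n(P)=o(1/n)$. This proves Theorem 3. ∎

## E Examples

**Example 2** (Finite Loss with Infinite Online Dimension). Let $\mathcal X$ be two copies of $\mathbb N$. A hypothesis is a threshold $\mathbf 1\{x\ge a\}$ on the first copy and a member of $\prod_i[0,2^{-i}]$ on the second. Thresholds shatter Littlestone trees of every finite depth, so the online dimension of [2] is infinite.

On the first copy, predict 1 exactly at or above the smallest positive point seen so far. Each mistake lowers that point, so there are finitely many. On the second copy, memorization has total loss at most 1. Hence the class shatters no divergent tree.

**Example 3** (Polynomial Rates). Take the box of Example 1 with $a_i=i^{-\beta}$, where $0<\beta<1$. Consider the rule that copies the label of a repeated point and otherwise predicts the midpoint of the allowed interval. It shows that every node of a shattered one-inclusion tree has $\Lambda(V)\le d^{1-\beta}/(2(1-\beta))$.

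For $R(t)=(1+t)^{-\beta}$ we have $kdR(d/k)\ge kd^{1-\beta}/2$. So no $R$-tree is shattered, and the class is learnable at rate $n^{-\beta}$.

On the other hand, averaging over the cube $\prod_{d<i\le2d}\{0,a_i\}$ shows that it has $\Lambda\ge d(2d)^{-\beta}/2$. For any rate $R(t)=o(t^{-\beta})$, disjoint cubes of rapidly growing size therefore form a shattered $R$-tree.

**Example 4** (Rate $o(1/n)$ without Summability). Let $\mathcal X$ be the set of nonempty binary strings. For $b\in\{0,1\}^{\mathbb N}$, let $h_b(x)=1/|x|$ if $x$ is a prefix of $b$, and $h_b(x)=0$ otherwise. Revealing $b$ one bit at a time gives a shattered tree with gaps $1/k$. By Theorem 2, no learner has summable curves under all realizable distributions.

Now fix an integer $m$, and consider a node of a shattered one-inclusion tree whose labelings agree on all its points of length at most $m$. Predict the common value on those points. At any other point $x$, predict $1/|x|$ if a visible positive point equals or extends $x$, and 0 otherwise. Only the longest positive point can be mispredicted, so $\Lambda<1/m$.

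Each node with $\Lambda\ge1/m$ therefore fixes the label of a new string of length at most $m$. This can happen only finitely often on a branch. So no heavy tree is shattered, and the class is learnable at rate $o(1/n)$.

**Example 5** (Corollary 1 Needs Measurability). Let $B\subseteq\{0,1\}^{\mathbb N}$ be a Bernstein set. It is uncountable and contains no copy of the Cantor space. On the domain of Example 4, let $h_b$ be the indicator of the prefixes of $b$, for $b\in B$.

Present the domain in a fixed order. For a given binary learner, the set of rounds with mistakes determines $b$. So only countably many targets are learned with finitely many mistakes.

Nevertheless, the class strongly shatters no infinite Littlestone tree. In such a tree, the points on each branch would be distinct. Consider the branches that take label 1 at every odd level. Each has infinitely many positive points, so it determines its target $b\in B$. This map is continuous and injective, and would embed the Cantor space in $B$.
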